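# The max-min heuristic and the symmetry correction control the false discovery rate of uncorrected independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract** The Max-Min Parents and Children algorithm (*MMPC*) learns the skeleton of a Bayesian network by testing all pairs of $n$ variables at a fixed level $\alpha$, with no correction for multiple testing. We prove that it nevertheless controls the false discovery rate. On locally faithful binary networks of bounded degree and depth without isolated nodes, a sample polylogarithmic in $n$ lets it find every true edge with false discovery rate $O(\alpha)+o(1)$. For a much wider class of distributions, it returns only $o(n)$ edges between unrelated variables, although about $\alpha n^2/2$ such pairs are marginally significant. Repeated testing alone does not explain this. The Max-Min Heuristic selects chance associations that are tailored to one endpoint, and the symmetry correction then discards them. The bound behind these results fails if either ingredient is removed.

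**Keywords** Bayesian networks · Structure learning · False discovery rate

## 1. Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph. Learning the graph from data is a standard way to propose causal relations among thousands of variables. Each proposed edge may lead to an experiment, so the fraction of false edges matters.

One of the most widely used methods is Max-Min Hill-Climbing (*MMHC*) (Tsamardinos, Brown & Aliferis, 2006). Its first stage, *MMPC*, grows a set of candidate neighbors for each variable. It keeps an edge only if each endpoint lists the other. All tests are run at the 5% level, whatever the number of variables.

On the face of it, this should fail. The largest *MMHC* experiment in that paper has 4,995 variables, and 5% of its pairs is over 600,000 edges. The reported network had 1,340 extra edges. Aliferis et al. (2010) attributed such behavior to the many conditional tests that an irrelevant variable must pass. As we show, that mechanism can still leave an unbounded number of false neighbors per node. Provable control of the false discovery rate has so far been obtained by changing the algorithm or shrinking the level.

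In this paper we prove control for the unmodified algorithm at a fixed level.

- Theorem 1 bounds the number of returned edges between distant variables. It assumes neither faithfulness nor an underlying acyclic graph.
- Theorem 2 deduces a false discovery rate of $O(\alpha)+o(1)$, together with recovery of all true edges in a nearly quadratic number of tests.
- Theorem 3 shows that Theorem 1 needs both the symmetry correction and the Max-Min Heuristic.

Both devices were introduced for other reasons. The heuristic was meant to save time, and the correction was meant to remove certain descendants of the target. Together they act as a multiplicity correction.

## 2. Background

Let $\mathcal V$ be a set of $n$ binary variables with distribution $P$. Sets of variables are written in bold. The data are $N$ independent records, and the $N$ values of one variable form its *column*. Conditional mutual information, in nats, is $I(X;T|\mathbf S)$.

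The statistic $G^2(X;T|\mathbf S)$ is $2N$ times the empirical value of $I(X;T|\mathbf S)$. Its $p$-value is read from the $\chi^2$ distribution with $2^{|\mathbf S|}$ degrees of freedom. The *false discovery rate* (FDR) is the expected fraction of returned edges that are not in the skeleton, with $0/0=0$.

**Definition 1.** A distribution is *$\varepsilon$-positive* if each variable takes each value with probability at least $\varepsilon$ given any values of the others.

This property passes to marginals and to products.

**Definition 2.** For an undirected graph $\Gamma$ on $\mathcal V$, let $\Gamma[\mathbf A]$ consist of $\mathbf A$ and its neighbors. We call $\Gamma$ a *dependency graph* at sample size $N$ if
$$\left|\frac{P(\mathbf a\mid \mathbf b)}{P(\mathbf a)}-1\right|\le \frac1N$$
whenever $|\mathbf A|\le\ln N$, for all values $\mathbf a$ of $\mathbf A$ and $\mathbf b$ of $\mathcal V\setminus\Gamma[\mathbf A]$.

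There are two main examples. Call two nodes of a Bayesian network *relatives* if they have a common ancestor, where a node counts as its own ancestor. Joining all relatives gives a dependency graph for every $N$, because sets with disjoint ancestors are independent. Its degree is bounded when the network has bounded degree and depth, even if the network is connected.

Suppose instead that $|P(\mathbf a|\mathbf b)-P(\mathbf a)|\le O(|\mathbf A|)\,\theta^{\mathrm{dist}(\mathbf A,\mathbf B)}$ for a fixed $\theta<1$, with distances taken in the skeleton. If $P$ is $\varepsilon$-positive, joining variables within distance $O(\ln N)$ gives a dependency graph. Its degree is $N^{O(1)}$ for a skeleton of bounded degree. No bound on depth is needed here.

**Definition 3.** A Bayesian network is *$\lambda$-locally faithful* if $I(X;Y|\mathbf S)\ge\lambda$ for all adjacent $X,Y$ and all sets $\mathbf S$ of other variables.

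This is a quantitative form of the relaxation proposed in Section 13 of Tsamardinos, Brown and Aliferis (2006).

## 3. The max-min parents and children algorithm

**Definition 4.** The *level* $Lev(X;T|\mathbf C)$ is the largest $p$-value of $G^2(X;T|\mathbf S)$ over $\mathbf S\subseteq\mathbf C$.

Maximizing the minimum association is the same as minimizing the level. For a target $T$, the procedure $\overline{MMPC}(T)$ starts with $\mathbf{CPC}=\emptyset$ and has two phases.

1. **Phase I.** Find a variable $X\notin \mathbf{CPC}\cup\{T\}$ that minimizes $Lev(X;T|\mathbf{CPC})$. This is the *Max-Min Heuristic*. If its level is at most $\alpha$, *admit* it to $\mathbf{CPC}$ and repeat.
2. **Phase II.** Examine each $X\in\mathbf{CPC}$ in turn, and remove it if $Lev(X;T|\mathbf{CPC}\setminus\{X\})>\alpha$.

*MMPC* returns the edge $\{T,X\}$ if $X\in\overline{MMPC}(T)$ and $T\in\overline{MMPC}(X)$. This is the *symmetry correction*.

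We call $\{T,X\}$ a *mutual pair* if each variable is admitted in Phase I of the other. Every edge returned by *MMPC*, and so every edge returned by *MMHC*, is a mutual pair.

These are Algorithms 1 and 2 of Tsamardinos, Brown and Aliferis (2006), run separately for each target. Ties may be broken arbitrarily. Their implementation skips tests with fewer than five records per cell on average and adjusts the degrees of freedom for empty cells. Our results hold with or without those two rules.

## 4. False edges at a fixed significance level

### 4.1. Edges between distant variables

**Theorem 1.** *For all $\varepsilon,\lambda>0$ there are $c,C>0$ with the following property. Let $n\ge C$, $N\ge(\ln n)^C$ and $0<\alpha\le1/4$, and assume:*

1. *$P$ is $\varepsilon$-positive.*
2. *For every $T$ there is a $Y\neq T$ with $I(T;Y)\ge\lambda$.*
3. *$P$ has a dependency graph $\Gamma$ with degrees at most $D$, where $3\le D\le\exp((\ln n)^c)$.*

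*Then for every $s\ge C\ln\ln D$, the expected number of mutual pairs at distance at least $s$ in $\Gamma$ is at most*
$$n\left[\alpha\exp(-e^{cs})+\exp(-(\ln n)^c)\right].$$

In particular, the expected number of edges returned between different components of $\Gamma$ is $o(n)$. The proof is in Appendices A and B.

### 4.2. The false discovery rate

**Theorem 2.** *For all $\varepsilon,\lambda,D$ there is a $C$ with the following property. Consider $\lambda$-locally faithful binary Bayesian networks with no isolated node, at most $D$ relatives per node, and all conditional probability table entries at least $\varepsilon$. Fix $\alpha\le1/4$, and let $n\to\infty$ with $N\ge(\ln n)^C$. Then:*

1. *With probability tending to one, MMPC returns every true edge and performs at most $n^2(\ln n)^C$ tests.*
2. *The expected number of false edges is at most $(C\alpha+o(1))n$, and*
$$\mathrm{FDR}\le 2C\alpha+o(1).$$
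3. *The expected number of edges returned between different components of the network is $o(n)$.*

Thus the error rate does not deteriorate with dimension, although each variable is tested against more and more irrelevant ones. The proof is in Appendix C.

### 4.3. Example

An informal calculation shows the mechanism. Let $T$ have one true neighbor $A$, which explains half of its variance and is admitted first.

Among $n$ unrelated variables, the largest marginal statistic with $T$ is about $2\ln n$. Such luck is symmetric: if $X$ looks good to $T$, then $T$ looks good to $X$. Given $A$, however, this statistic drops to about $\ln n$.

Some other unrelated variable reaches about $1.6\ln n$ or more on both tests, by being lucky in a direction that involves $A$. The Max-Min Heuristic prefers it. But luck involving $A$ is of no use in the run for that variable, which conditions on its own neighbors. The choice is therefore not reciprocated.

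The proof extends this to every iteration, including those in which $\mathbf{CPC}$ already holds many false members chosen from the same data.

## 5. The pairwise heuristic vs. the max-min heuristic

The *pairwise heuristic* admits, among the variables of level at most $\alpha$, the one with the largest marginal $G^2$. *HITON* ranks variables in this way (Aliferis, Tsamardinos & Statnikov, 2003). With perfect tests the two heuristics yield the same skeleton. At a fixed level they behave differently.

**Theorem 3.** *Take $n/2$ independent copies of a fixed pair of dependent binary variables with a strictly positive distribution, and fix $\alpha\le1/4$. There are $c,C>0$ such that, for $N\ge(\ln n)^C$ and $n\to\infty$:*

1. *If Phase II proceeds in reverse order of admission, then with probability tending to one every set $\overline{MMPC}(T)$ has at least $c\ln\ln n$ false members.*
2. *With the pairwise heuristic, the expected number of false mutual pairs is at least $cn\ln\ln n$.*

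On these networks Theorem 1 gives $o(n)$ false mutual pairs, and the FDR of *MMPC* tends to zero. By part 1, keeping an edge whenever either endpoint lists it makes the FDR tend to one. By part 2, the bound on mutual pairs depends on the heuristic. The proof is in Appendix C.

## 6. Related work

The closest work is Aliferis et al. (2010). They studied how local learning algorithms respond to many irrelevant variables, and argued from experiments that repeated conditional tests filter them out. Lemma 1 below is a quantitative form of that idea, which we use as a tool. Borboudakis and Tsamardinos (2019) report a related effect for forward selection with early dropping.

Guarantees for constraint-based learning usually take one of two routes. The first lets the level tend to zero, as in the analysis of the *PC* algorithm by Kalisch and Bühlmann (2007). When each neighborhood is estimated consistently, the rule for combining neighborhoods is asymptotically immaterial (see also Meinshausen & Bühlmann, 2006).

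The second route adds an explicit FDR procedure. Tsamardinos and Brown (2008), Li and Wang (2009), and Strobl, Spirtes and Visweswaran (2019) do so using the largest $p$-value of each edge. Jahn et al. (2026) obtain finite-sample control in linear Gaussian models under weak faithfulness conditions.

At a fixed level, the published bounds that we know use one valid test per non-adjacent pair (e.g., Robinson & Lall, 2026). That argument allows order $\alpha n^2$ false edges. Mazaheri, Zhang and Uhler (2025) study dependence among tests in order to relax the Bonferroni correction. None of these works analyzes the joint behavior of the two searches at the ends of an edge.

## 7. Discussion, limitations, and future work

Our results concern *MMPC* as it is used. They do not say that an uncorrected level is the best choice. Under the assumptions of Theorem 2, a suitably vanishing level would recover the skeleton exactly.

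The constants are not optimized and the error terms decay slowly, so the theorems do not predict the error counts of particular experiments. We treat only binary variables. Theorem 1 allows deep networks with decaying dependence, but the FDR bound requires boundedly many relatives.

Pairs of isolated variables are not covered, because the mechanism of Section 4.3 needs a true neighbor. Neither are the optimizations that pass decisions from one target's run to another's. Finally, part 2 of Theorem 3 concerns Phase I, and we do not know how many of those pairs survive Phase II.

## 8. Conclusion

Run at a fixed level, *MMPC* admits many unrelated variables as candidate neighbors, but almost none of these choices is reciprocated. The Max-Min Heuristic makes the two searches for an edge reward different accidents of the data, and the symmetry correction requires both. On sparse networks of bounded depth this gives a false discovery rate of order $\alpha$, however large the number of variables.

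## Appendix A: The Gaussian model of a single admission

Throughout, $n$ is large, and implicit constants depend only on $\varepsilon$ and $\lambda$. Put
$$\ell=\ln n,\qquad t=\ell^{0.01},\qquad \rho=\tfrac12\big(1+\sqrt{1-\varepsilon}\big),\qquad p=20D\ell^2/n .$$
We will take $c\le1/3$, so $1/n\le p\le e^{\sqrt\ell}/n$. Let $M=O(\ln\ell)$ be the least even integer with $\rho^{-M/2}\ge200\ell^2$, and let $\delta=2^{-M}\ell^{-3}$.

Define $q_k(\tau)$ by $\Pr(\chi^2_k\ge q_k(\tau))=\tau$. Then $q_k(1/4)>1$ for all $k$. By the central limit theorem, $q_k(1/4)\ge k+\frac12\sqrt k$ for large $k$.

Let $Q$ be an $\varepsilon$-positive distribution and $g$ a standard Gaussian vector in $L^2(Q)$. Write $e_X$ for $X$ standardized to mean 0 and variance 1, and $E_{\mathbf S}$ for conditional expectation given $\mathbf S$. For a target $T$, let
$$R_{\mathbf S}=E_{\mathbf S\cup\{T\}}-E_{\mathbf S}.$$
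This is an orthogonal projection of rank $k=k_{\mathbf S}=2^{|\mathbf S|}$. Lemma 5 will show that the numbers $\|R_{\mathbf S}g\|^2$ model the statistics of a variable unrelated to $T$ and $\mathbf S$.

We use four standard facts.

**(F1)** (Laurent & Massart, 2000, Lemma 1.) Let $A$ be positive semidefinite. Then $g^\top Ag-\operatorname{tr}A$ is at least $2\|A\|_F\sqrt x+2\|A\|x$ with probability at most $e^{-x}$. It is at most $-2\|A\|_F\sqrt x$ with probability at most $e^{-x}$.

Hence $q_k(e^{-x})\le k+2\sqrt{kx}+2x$. Also, for fixed $h$ and $1\le\sigma\le2$, except with probability $4e^{-t}$,
$$\|R_{\mathbf S}(\sigma g+h)\|^2=\sigma^2k+\|R_{\mathbf S}h\|^2+O\big(\sqrt{(k+\|h\|^2)t}+t\big).\tag{1}$$

**(F2)** In dimension $d$, if $\sigma\ge1$ and $\Pr(\sigma g+h\in\mathcal E)=1-o(1)$, then
$$-\ln\Pr(g\in\mathcal E)\le(1+o(1))\big(\tfrac12\|h\|^2+\tfrac14d(\sigma^2-1)^2+\ln2\big).$$
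This is the data processing inequality for relative entropy.

**(F3)** (Moderate deviations.) If $z\to\infty$ and $z=o(\sqrt k)$, then $\ln\Pr(\chi^2_k\ge k+z\sqrt k)\sim-z^2/4$.

**(F4)** (Nelson, 1973.) If $\xi,\xi_0$ are jointly normal and standard with correlation $\kappa$, then $\|\mathbb E[\varphi(\xi_0)|\xi]\|_2\le\|\varphi(\xi_0)\|_{1+\kappa^2}$.

**Lemma 1.** *Let $\mathbf S_0,\mathbf F$ be disjoint sets not containing $T$, with $|\mathbf F|=m$. The probability that $\|R_{\mathbf S}g\|^2\ge k_{\mathbf S}+\frac14\sqrt{k_{\mathbf S}}$ for all $\mathbf S$ with $\mathbf S_0\subseteq\mathbf S\subseteq\mathbf S_0\cup\mathbf F$ is at most $\exp(-\rho^{-m}/200)$.*

**Proof:** Let $A$ be the average of $k_{\mathbf S}^{-1/2}R_{\mathbf S}$ over these $2^m$ sets. The event implies $g^\top Ag-\operatorname{tr}A\ge1/4$. Since $\varepsilon\le1/2$, we have $\|A\|\le((1+2^{-1/2})/2)^m\le\rho^m$.

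For any sets $\mathbf U,\mathbf W$,
$$\operatorname{tr}(E_{\mathbf U}E_{\mathbf W})=\sum_{\mathbf u,\mathbf w}Q(\mathbf u|\mathbf w)Q(\mathbf w|\mathbf u)\le2^{|\mathbf W|}(1-\varepsilon)^{|\mathbf W\setminus\mathbf U|}.$$
Take the geometric mean of this bound and its mirror image, and use $0\preceq R_{\mathbf S}\preceq E_{\mathbf S\cup\{T\}}$. This gives
$$\operatorname{tr}(R_{\mathbf S}R_{\mathbf S'})\le2\sqrt{k_{\mathbf S}k_{\mathbf S'}}\,(1-\varepsilon)^{|\mathbf S\triangle\mathbf S'|/2}.$$
Averaging yields $\|A\|_F^2\le2\rho^m$. Apply (F1) with $x=\rho^{-m}/200$. □

Using half of a set as $\mathbf S_0$, we obtain, for $|\mathbf F|$ above an absolute constant,
$$\Pr\big(\|R_{\mathbf S}g\|^2\ge q_k(1/4)-1\ \text{ for all }\mathbf S\subseteq\mathbf F\big)\le\exp\big(-\rho^{-\lfloor|\mathbf F|/2\rfloor}/200\big).\tag{2}$$

Now fix $T$ and a set $\mathbf C$ with $|\mathbf C|\le M$, and put $K=2^{|\mathbf C|}$. Define
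$$\mathcal E^\pm_\tau=\big\{\|R_{\mathbf S}g\|^2\ge(1\pm\delta)q_{k}(\tau)\ \text{ for all }\mathbf S\subseteq\mathbf C\big\}.$$
The *entry threshold* $\tau^*=\tau^*(T,\mathbf C,Q)$ is the largest $\tau\le1/4$ with $\Pr(\mathcal E^+_\tau)\le p$. By continuity, $\Pr(\mathcal E^+_{\tau^*})=p$ if $\tau^*<1/4$. Appendix B shows that competition forces every admitted variable to reach this level. Write $\mathcal E=\mathcal E^-_{\tau^*}$.

**Lemma 2.** *$\Pr(\mathcal E)\le3p$, and $\delta q_k(\tau^*)\le1$ for all $k\le K$.*

**Proof:** Since $\Pr(\mathcal E^+_\tau)\le\tau$, we have $\tau^*\ge p\ge1/n$. So $q_k(\tau^*)\le2k+3\ell$, which gives the second claim.

Let $\sigma^2=(1+\delta)/(1-\delta)$. Then $g\in\mathcal E$ exactly when $\sigma g\in\mathcal E^+_{\tau^*}$. Work in the $2K$-dimensional space of functions of $T$ and $\mathbf C$. The density of $\sigma g$ relative to $g$ at a point $y$ is at most $e^{\delta\|y\|^2}$, which is below 2 when $\|y\|^2\le1/(2\delta)$. By (F1), $\|\sigma g\|^2$ exceeds $1/(2\delta)$ with probability at most $e^{-\ell^2}\le p$. □

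Let $a=\|R_{\mathbf C}e_T\|^2$, the fraction of the variance of $T$ not explained by $\mathbf C$. Positivity gives $a\ge4\varepsilon(1-\varepsilon)\ge2\varepsilon$. For $\mathbf S\subseteq\mathbf C$, we have $a_{\mathbf S}:=\|R_{\mathbf S}e_T\|^2\ge a$.

**Lemma 3.** *Let $\mu=4a/(1+3a)$.*

1. *If $K\le\ell^{1.9}$, then $q_K(\tau^*)\ge K+(2\mu-o(1))\ell$.*
2. *If $\ell^{1.9}<K\le\ell^{2.1}$, then $q_K(\tau^*)\ge K+\ell^{0.1}\sqrt K$.*

**Proof:** In each case we exhibit a level $\tau$ with $\Pr(\mathcal E_\tau^+)>p$, which implies $\tau^*\le\tau$.

*Part 1.* Let $f=(e_T+R_{\mathbf C}e_T)/\sqrt{1+3a}$, a unit vector. Since $R_{\mathbf C}e_T$ is orthogonal to all functions of $\mathbf C$, we have $\langle R_{\mathbf C}e_T,R_{\mathbf S}e_T\rangle=a$. Hence
$$\|R_{\mathbf S}f\|^2\ge\frac{\langle f,R_{\mathbf S}e_T\rangle^2}{a_{\mathbf S}}=\frac{(a_{\mathbf S}+a)^2}{a_{\mathbf S}(1+3a)}\ge\mu\qquad(\mathbf S\subseteq\mathbf C).\tag{3}$$

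Fix a small $\gamma>0$, put $w=2(1-2\gamma)\mu\ell$, and define $\tau$ by $q_K(\tau)=K+w$. Then $\tau=o(1)$, because $\sqrt K=o(w)$.

We claim that $q_k(\tau)\le k+w+o(\ell)$ for all $k\le K$. Splitting $\chi^2_K$ into two independent parts gives $\tau\ge c_0\Pr(\chi^2_k\ge k+w)$, where $c_0=\inf_{\nu\ge1}\Pr(\chi^2_\nu\ge\nu)>0$. Beyond $k+w$, the logarithmic derivative of the $\chi^2_k$ density is at most $-w/(2(K+w))$. So the tail falls by the factor $c_0$ within a further distance $O(1+K/w)=o(\ell)$. This proves the claim.

Take $h=\sqrt{2(1-\gamma)\ell}\,f$. By (1), (3) and a union bound, with probability $1-o(1)$ every $\mathbf S$ satisfies
$$\|R_{\mathbf S}(g+h)\|^2\ge k+2(1-\gamma)\mu\ell-o(\ell).$$
In that case $g+h\in\mathcal E^+_\tau$. By (F2), $\Pr(\mathcal E^+_\tau)\ge n^{-1+\gamma-o(1)}>p$. As $\gamma$ is arbitrary, part 1 follows.

*Part 2.* Take $\tau=\exp(-\ell^{0.2})$, so that $q_k(\tau)\le k+2\ell^{0.1}\sqrt k+2\ell^{0.2}$. Take $h=\ell^{0.45}e_T$ and $\sigma^2=1+\ell^{-0.58}$. The main terms of (1) exceed $k$ by at least
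$$k\ell^{-0.58}+a\ell^{0.9}\ge\max\big(a\ell^{0.9},\,2\ell^{0.16}\sqrt{ak}\big).$$
This dominates both $(1+\delta)q_k(\tau)-k$ and the error in (1). So $\sigma g+h\in\mathcal E_\tau^+$ with probability $1-o(1)$. By (F2) with $d=2K$, we get $\Pr(\mathcal E^+_\tau)\ge\exp(-O(\ell^{0.94}))>p$. Finally, (F3) gives $q_K(\tau)\ge K+\ell^{0.1}\sqrt K$. □

The next lemma is the central step. It says that one lucky marginal correlation almost never suffices to reach the entry threshold.

**Lemma 4.** *There is a $c_1\in(0,1/2)$ with the following property. Suppose $a\le1-\lambda/2$. Let $T'$ be any variable, and put $\xi=\langle g,e_{T'}\rangle$ and $\pi(\xi)=\Pr(\mathcal E\mid\xi)$. Then*
$$\mathbb E\,\pi(\xi)^2\le p\exp(-\ell^{c_1}).$$

**Proof:** First let $T'\notin\mathbf C\cup\{T\}$. The projection of $e_{T'}$ onto the functions of $T$ and $\mathbf C$ is $\kappa u$, for a unit vector $u$ and some $\kappa$ with $\kappa^2\le1-2\varepsilon$. The event $\mathcal E$ is conditionally independent of $\xi$ given $\xi_0=\langle g,u\rangle$. So (F4), applied to $\Pr(\mathcal E|\xi_0)$, gives
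$$\mathbb E\pi^2\le(3p)^{2/(1+\kappa^2)}\le(3p)^{1+\varepsilon},$$
which suffices.

Now let $T'\in\mathbf C\cup\{T\}$. Then $\|R_{\mathbf C}e_{T'}\|^2$ is $0$ or $a$. Fix $x$ with $x^2\le2\ell+2\sqrt\ell$. Given $\xi=x$, the vector $g$ is distributed as $g'+(x-\langle g',e_{T'}\rangle)e_{T'}$, with $g'$ standard.

Except with probability $O(Ke^{-t})$, the numbers $\langle g',e_{T'}\rangle$ and $\langle g',R_{\mathbf S}e_{T'}\rangle$ are all $O(\sqrt t)$, and $\|R_{\mathbf C}g'\|^2\le K+O(\sqrt{Kt}+t)$. Outside that exceptional event,
$$\|R_{\mathbf S}g\|^2\le\|R_{\mathbf S}g'\|^2+2\ell\,\|R_{\mathbf S}e_{T'}\|^2+o(\ell)\qquad(\mathbf S\subseteq\mathbf C).$$
There are three cases.

- **$K\le\ell^{1.9}$.** Then $\|R_{\mathbf C}g\|^2\le K+2a\ell+o(\ell)$. The gap $\mu-a=3a(1-a)/(1+3a)$ is bounded away from zero. By Lemmas 2 and 3, $\mathcal E$ fails.
- **$\ell^{1.9}<K\le\ell^{2.1}$.** Then $\|R_{\mathbf C}g\|^2\le K+o(\ell^{0.1}\sqrt K)$. By the same lemmas, $\mathcal E$ fails.
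- **$K>\ell^{2.1}$.** Choose $\mathbf S_0\subseteq\mathbf C$ with $\ell^{2.05}\le k_{\mathbf S_0}<2\ell^{2.05}$. For $\mathbf S\supseteq\mathbf S_0$ we have $\ell=o(\sqrt k)$, so $\mathcal E$ implies $\|R_{\mathbf S}g'\|^2\ge k+\frac14\sqrt k$. Since $|\mathbf C\setminus\mathbf S_0|\ge0.05\log_2\ell-1$, Lemma 1 bounds the probability of this by $\exp(-\ell^{\Omega(1)})$.

Thus $\pi(x)\le\exp(-\ell^{\Omega(1)})$ for all such $x$. Since $\mathbb E\pi\le3p$,
$$\mathbb E\pi^2\le3p\exp(-\ell^{\Omega(1)})+\Pr\big(\xi^2>2\ell+2\sqrt\ell\big).$$
The last term is at most $2e^{-\sqrt\ell}/n\le2pe^{-\sqrt\ell}$. □

## Appendix B: Proof of Theorem 1

Let $Q$ be an $\varepsilon$-positive distribution on at most $2M+2$ variables. It has $\ell^{O(1)}$ cells, each of probability at least $\ell^{-O(1)}$. Call an empirical table $\hat Q$ *regular* for $Q$ if every cell frequency is within $\ell^2/\sqrt N$ of its probability. By Hoeffding's inequality, a sample from $Q$ is regular except with probability $e^{-\ell^3}$.

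Put $\zeta=\sqrt N(\hat Q/Q-1)\in L^2(Q)$. If $X$ and $T$ are independent given $\mathbf S$ under $Q$, then
$$\Pi=E_{\mathbf S\cup\{X,T\}}-E_{\mathbf S\cup\{X\}}-E_{\mathbf S\cup\{T\}}+E_{\mathbf S}$$
is an orthogonal projection of rank $k_{\mathbf S}$. If $X$ is independent of $(T,\mathbf S)$, multiplication by $e_X$ maps the range of $R_{\mathbf S}$ isometrically onto the range of $\Pi$.

**Lemma 5.** *Let $N\ge\ell^C$ with $C$ large. The following hold for all such triples $(X,T,\mathbf S)$ simultaneously.*

1. *On a regular table, $|G^2(X;T|\mathbf S)-\|\Pi\zeta\|^2|\le\delta$.*
2. *A sample from $Q$ can be coupled with $g$ so that, except with probability $e^{-\ell^2}$, we have $\|\zeta-g+\langle g,1\rangle1\|\le\delta$ and $|G^2(X;T|\mathbf S)-\|\Pi g\|^2|\le\delta$.*
3. *Suppose $X$ is independent of the other variables. Then a coupling with the second bound of part 2, for the statistics of $X$, exists conditionally on any columns of the others whose table is regular.*

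**Proof:** Conditional independence under $Q$ makes $G^2/(2N)$ equal to the signed sum of the four marginal divergences $KL(\hat Q_{\mathbf A}\|Q_{\mathbf A})$, with the signs in $\Pi$. We have $\hat Q_{\mathbf A}/Q_{\mathbf A}=1+E_{\mathbf A}\zeta/\sqrt N$ and $(1+y)\ln(1+y)=y+y^2/2+O(|y|^3)$. Therefore
$$2N\cdot KL(\hat Q_{\mathbf A}\|Q_{\mathbf A})=\|E_{\mathbf A}\zeta\|^2+O(\ell^{O(1)}/\sqrt N).$$
This proves part 1.

Komlós, Major and Tusnády (1975) couple the uniform empirical process with a Brownian bridge. Their uniform distance exceeds $(C_0\ln N+y)/\sqrt N$ with probability at most $C_0e^{-y/C_0}$, where $C_0$ is absolute. Represent the cells as intervals and take $y=\ell^3$. Then $\zeta$ is within $\ell^{O(1)}(\ln N)/\sqrt N$ of $g-\langle g,1\rangle1$. Since $\Pi1=0$ and $\|\zeta\|\le\ell^{O(1)}$, part 2 follows.

For part 3, let a cell $\mathbf z$ of the other variables hold $N_{\mathbf z}$ records. The coordinates $\langle\zeta,e_X1_{\mathbf z}/\sqrt{Q(\mathbf z)}\rangle$ determine every relevant $\Pi\zeta$. Conditionally, they are independent standardized binomials, multiplied by
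$$\sqrt{N_{\mathbf z}/(NQ(\mathbf z))}=1+O(\ell^{O(1)}/\sqrt N).$$
Couple each binomial with a normal variable by the same theorem, and repeat the expansion. □

We next replace near independence by exact independence. Partition a set of at most $2M+2\le\ln N$ variables into $r$ parts with no $\Gamma$-edges between them. Call the product of the $P$-marginals of the parts a *proxy* for the set.

Proxies are $\varepsilon$-positive, and marginals of proxies are proxies. The trivial partition gives the marginal of $P$ itself. By Definition 2, any event concerning the columns of the set satisfies
$$\Pr\nolimits_P\le(1+1/N)^{rN}\Pr\nolimits_{\rm proxy}\le e^{r}\Pr\nolimits_{\rm proxy}.\tag{4}$$

Let $\sigma_T$ be the list of the first $M$ variables admitted for $T$, or all of them if there are fewer.

**Lemma 6.** *There is an event $\Omega$ of probability at least $1-e^{-\ell^2/2}$ on which the following hold for every $T$.*

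1. *Every table of at most $2M+2$ variables is regular for each of its proxies.*
2. *The first variable admitted is a $\Gamma$-neighbor of $T$ and has squared correlation at least $\lambda/2$ with $T$.*
3. *Every variable admitted lies in $\Gamma[\{T\}\cup\sigma_T]$.*
4. *Let $|\mathbf C|<M$ and let $Q$ be a proxy for $\{T\}\cup\mathbf C$. If $\tau^*(T,\mathbf C,Q)<1/4$, some variable has level at most $\tau^*$ given $\mathbf C$. Consequently, any variable admitted when $\mathbf{CPC}=\mathbf C$ has level at most $\tau^*$.*

**Proof:** Each union bound below has $n^{O(M)}=e^{o(\ell^2)}$ terms.

Part 1 follows from (4). It implies that none of these tables has an empty cell. None is skipped either, since $N\ge\ell^C$. So we may use the nominal degrees of freedom.

By part 1, all empirical pairwise informations are within $o(1)$ of their true values. The first variable admitted has the largest one, so its true information with $T$ is at least $\lambda/2$. For binary variables, squared correlation is the $\chi^2$-divergence from independence, which is at least the mutual information. A non-neighbor has squared correlation at most $N^{-2}$. This proves part 2.

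If $|\mathbf F|=M$ and $X\notin\Gamma[\{T\}\cup\mathbf F]$, then (2), (4) and Lemma 5 give $\Pr(Lev(X;T|\mathbf F)\le1/4)=O(e^{-\ell^2})$. A variable admitted after the first $M$ has level at most $\alpha$ given $\sigma_T$. This proves part 3.

For part 4, choose at least $n/(4D)$ pairwise non-adjacent variables outside $\Gamma[\{T\}\cup\mathbf C]$. Condition on columns for $T$ and $\mathbf C$ that are regular for $Q$, and reveal the chosen columns one at a time.

By Definition 2, each conditional law is at least $(1-1/N)^N\ge1/4$ times the unconditional one. By Lemma 5(3), each chosen variable therefore has level at most $\tau^*$ with conditional probability at least $(p-e^{-\ell^2})/4\ge p/5$. All of them fail with probability at most $\exp(-pn/(20D))=e^{-\ell^2}$.

The last sentence of part 4 follows from the Max-Min Heuristic when $\tau^*<1/4$, and from $\alpha\le1/4$ otherwise. □

**Proof of Theorem 1:** The complement of $\Omega$ contributes $o(1)$ to the expectation. On $\Omega$, take a mutual pair $\{T,X\}$ at distance at least $s\ge2$. Consider the subgraph of $\Gamma$ induced by $\{T,X\}\cup\sigma_T\cup\sigma_X$, and call its components *blocks*.

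***Case 1: $T$ and $X$ lie in different blocks $\mathbf B_T$ and $\mathbf B_X$.***

By Lemma 6(3), $\sigma_T$ contains $X$ or a neighbor of $X$, so it visits $\mathbf B_X$. Cut $\sigma_T$ after its first member $X'$ in $\mathbf B_X$. Likewise, cut $\sigma_X$ after its first member $T'$ in $\mathbf B_T$. Discard every other block that neither shortened list visits.

Call $T$, $X$, the shortened lists and the remaining blocks a *configuration*. There are at most $n^{b+2}(DM)^{O(M)}$ configurations with $b+2$ blocks. To see this, choose one vertex per block, add the other vertices as neighbors of earlier ones, and then choose the targets and lists. We count only configurations whose lists satisfy Lemma 6(2).

Fix a configuration, and let $Q$ be the proxy given by its blocks. Suppose the list of $T$ first enters a block $\mathbf B\ne\mathbf B_T$ at the variable $Y$, and let $\mathbf C$ be the set of earlier members. By Lemma 6(4), the data satisfy
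$$Lev(Y;T|\mathbf C)\le\tau^*(T,\mathbf C,Q).$$
Under $Q$, the variable $Y$ is independent of $(T,\mathbf C)$. So, in the coupling of Lemma 5, this inequality implies the event $\mathcal E$ for the standard Gaussian vector $f\mapsto\langle g,e_Yf\rangle$. Call this the *entry event* of the list at $\mathbf B$. It has probability at most $3p$. Define entry events for the list of $X$ in the same way, and call the entry events at $X'$ and $T'$ *final*.

*Independence of the entry events.* We use the orthogonal decomposition $L^2(Q)=\bigoplus_{\mathcal A}H_{\mathcal A}$ (Hoeffding, 1948). Here $\mathcal A$ ranges over sets of blocks, and $H_{\mathcal A}$ is spanned by products of one mean-zero function of each block in $\mathcal A$. The components of $g$ in these spaces are independent.

A function in the range of $R_{\mathbf S}$ has mean zero given $\mathbf S$. Since the blocks are independent, it also has mean zero given all blocks other than $\mathbf B_T$. Hence the entry event of $T$'s list at $\mathbf B$ depends only on those $\mathcal A$ that consist of $\mathbf B_T$, $\mathbf B$, and possibly some blocks visited before $\mathbf B$.

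It follows that different entry events of one list use disjoint families of sets $\mathcal A$. Moreover:

- Non-final events of $T$'s list use sets containing $\mathbf B_T$ but not $\mathbf B_X$.
- Non-final events of $X$'s list use sets containing $\mathbf B_X$ but not $\mathbf B_T$.
- The two final events use sets containing both.

So the non-final events are independent of one another and of the pair of final events. There are at least $b$ non-final events.

*The final events.* Suppose both lists visit some block other than $\mathbf B_T$ and $\mathbf B_X$. Then there are at least $b+1$ non-final events, and all entry events hold with probability at most $(3p)^{b+2}$.

Otherwise, let $\mathbf C$ and $\mathbf C'$ be the predecessors of $X'$ and $T'$ in their lists. The sets $\{T,T'\}\cup\mathbf C$ and $\{X,X'\}\cup\mathbf C'$ are independent under $Q$. For functions $f$ and $f'$ of these two sets,
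$$\langle e_{X'}f,\;e_{T'}f'\rangle=\langle f,e_{T'}\rangle\,\langle e_{X'},f'\rangle .$$
Thus the spaces $\{e_{X'}f\}$ and $\{e_{T'}f'\}$ are orthogonal once their common direction $e_{T'}e_{X'}$ is removed. The final events are therefore conditionally independent given $\xi=\langle g,e_{T'}e_{X'}\rangle$.

By Lemma 6(2), the first member of $T$'s list lies in $\mathbf B_T$, and hence in $\mathbf C$. This gives $a\le1-\lambda/2$, and the same holds for $X$. By Lemma 4 and the Cauchy–Schwarz inequality, both final events hold with probability at most $pe^{-\ell^{c_1}}$.

In both subcases, all entry events hold with probability at most $(3p)^bp\,e^{-\ell^{c_1}}$. Using (4), the expected number of pairs in Case 1 is at most
$$\sum_{b\le2M}n^{b+2}(DM)^{O(M)}\Big[(3p)^bp\,e^{-\ell^{c_1}}+e^{-\ell^2}\Big]\le n\,(D\ell)^{O(M)}e^{-\ell^{c_1}}+o(1).$$
For $c\le c_1/2$ we have $(D\ell)^{O(M)}=\exp(O(\ell^c\ln\ell))$, and the bound is $o(ne^{-\ell^c})$.

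***Case 2: $T$ and $X$ lie in the same block.***

Let $T=Z_0,Z_1,\dots,Z_u=X$ be a shortest path within the block, so that $s\le u\le2M+1$. The vertices $Z_2,Z_4,\dots$ of index at most $u-2$ are non-adjacent to each other and to both endpoints.

At least half of them were admitted for the same endpoint, say $T$. Let $Y$ be the last of these to be admitted, and let $\mathbf F$ be the rest. Then $|\mathbf F|\ge u/4-2$ and $Lev(Y;T|\mathbf F)\le1/4$. Also, the marginal test of $T$ and $X$ rejects at level $\alpha$.

Use the proxy that makes all the variables in $\{T,X,Y\}\cup\mathbf F$ independent. In the Gaussian coupling the two requirements concern orthogonal spaces. By (2), the first has probability at most $\exp(-e^{c_2u})$ for some $c_2>0$, once $u$ exceeds a constant. The second has probability at most $\Pr(\chi^2_1\ge q_1(\alpha)-\delta)\le2\alpha$.

There are at most $2n(3D)^u$ choices of the path, the endpoint, $Y$ and $\mathbf F$. By (4), Case 2 contributes at most
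$$n\sum_{s\le u\le2M+1}(20D)^u\Big[\alpha\exp(-e^{c_2u})+e^{-\ell^2}\Big].$$
If $c\le c_2/2$ and $s\ge C\ln\ln D$ with $C$ large, this is at most $n\alpha\exp(-e^{cs})+o(1)$. Adding the two cases proves the theorem. □

## Appendix C: Proofs of Theorems 2 and 3

**Proof of Theorem 2:** We may assume $D\ge3$. Constants may now depend on $D$. Let $\Gamma$ join relatives. Each node has at most $D$ children, so $P$ is $\varepsilon^{D+1}$-positive. Assumption 2 of Theorem 1 holds because no node is isolated. Thus Theorem 1 applies, and letting $s\to\infty$ in it gives part 3.

By Lemma 6(3), no $\mathbf{CPC}$ exceeds $M'=(D+1)(M+1)=O(\ln\ell)$ variables on $\Omega$. The number of tests is then $O(n^2M'2^{M'})=n^2\ell^{O(1)}$.

Enlarge $C$ if necessary. By Hoeffding's inequality, with probability $1-o(n^{-2})$ all tables of at most $M'+2$ variables have no empty cell and give conditional informations within $\lambda/2$ of the truth. Every test of an adjacent pair then has $G^2\ge N\lambda>q_{2^{M'}}(\alpha)$. So every true neighbor is admitted and is never removed. This proves part 1.

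In a non-adjacent pair, one variable $X$ is a non-descendant of the other, $T$. It is then independent of $T$ given the parents of $T$. On the event just described, the pair can be returned only if that test rejects in Phase II. By Lemma 5, this has probability at most $\alpha+o(1)$.

Take the least integer $s$ allowed in Theorem 1, which is a constant. There are at most $nD^s$ pairs at $\Gamma$-distance less than $s$, and Theorem 1 covers the others. The expected number of false edges is therefore at most $((D^s+1)\alpha+o(1))n$. With probability $1-o(1)$, at least $n/2$ true edges are returned. This gives the FDR bound. □

**Proof of Theorem 3:** Call the two variables of a copy *partners*, and let $\Gamma$ join partners. Put $j=\lfloor\frac14\log_2\ell\rfloor$. A test that conditions on at most $2j$ variables has critical value $O(\sqrt\ell)$.

*Part 1.* Work on $\Omega$. The partner $A$ of $T$ is admitted first. For $|\mathbf C|<j$, Lemma 3 and (F1) give $\tau^*\le n^{-c'}$ for some $c'>0$. By Lemma 6(4), Phase I admits at least $j$ variables. Each $Y\ne A$ among the first $j$ has $G^2(Y;T|\mathbf S)\ge c''\ell$ for $\mathbf S\subseteq\{A\}$, where $c''>0$.

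If $\mathbf S$ omits the partner of $Y$, the range of $\Pi$ for $\mathbf S$ contains the range for $\mathbf S\cap\{A\}$. By Lemma 5(1), no such set of size at most $2j$ removes $Y$.

At least $(j-1)/2$ of these variables $Y$ are the first admitted from their copy. When Phase II reaches one of them, its partner, if admitted, has already been examined. So either $Y$ or its partner stays in the output, or $Y$ is removed by a set of more than $2j$ variables. In the latter case fewer than $j$ members remain to be examined, so more than $j$ stay. Either way the output has at least $(j-1)/2$ false members.

*Part 2.* Call a pair from different copies *strong* if its marginal $p$-value is at most $\vartheta=j/(20n)$. By Lemma 5, a given pair is strong with probability $(1+o(1))\vartheta$. Two pairs that together involve three copies are both strong with probability $(1+o(1))\vartheta^2$.

Condition on $\{T,X\}$ being strong. By Markov's inequality, with probability at least $3/4$ there are at most $j/2$ strong pairs joining $T$ or $X$ to a third copy.

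For any $\mathbf S$, the range of $\Pi$ contains
$$w=(e_T-E_{\mathbf S}e_T)(e_X-E_{\mathbf S}e_X).$$
Only four such vectors occur, according to which of the two partners lie in $\mathbf S$. Each has norm at most 1 and inner product at least $4\varepsilon^2$ with $e_Te_X$.

A strong pair on a regular table has $\langle\zeta,e_Te_X\rangle^2\ge\ell$. By Lemma 5(2), applied to the two copies, all four values $\langle\zeta,w\rangle^2$ are then at least a constant times $\ell$, with conditional probability $1-o(1)$. By Lemmas 5(1) and 6(1), every test of the pair with $|\mathbf S|\le j$ then rejects.

When both events hold, at most $j/2+2$ variables rank as high as $X$ in the run for $T$, apart from $X$ itself. The variable $X$ remains eligible until those are exhausted, so it is admitted. By symmetry $T$ is admitted for $X$.

Each pair from different copies is thus mutual with probability at least $\vartheta/2$. Summing over these pairs gives at least $cn\ln\ln n$. □
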